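# What bin medians retain in the multivariate partial linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the functional component of a $q$-dimensional partial linear model with an unknown error distribution, when the sample is replaced by the medians of $T^q$ bins of $\kappa$ observations each. For design points that are uniform within bins, we find the minimax rate over all estimators based on these medians. If $\kappa=O(T^2)$, only the resolution of the bins is lost, in every dimension and for every smoothness. If $\kappa\ge C_0T^2\log n$, the rate saturates: for error densities that are Lipschitz at zero, no estimator beats $T^{-2}$, however smooth the function is. The minimax exponent can therefore jump at $T=n^{1/(q+2)}$. The upper bound is attained adaptively and without moment conditions. On a regular grid we prove the same dichotomy for Lipschitz densities and $q\le6$, and weaker bounds in higher dimensions. In both designs, the customary $n^{3/4}$ bins preserve the optimal rate for all smoothness indices $\alpha\ge q/6$ if and only if $q\le 6$.

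## 1 Introduction

Our setting is the partial linear model
$$Y_i=a+X_i'\beta+f(U_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $U_i\in[0,1]^q$ and $\int f=0$. The variables $\rho_i=X_i'\beta+\xi_i$ are i.i.d., have median zero and are independent of the $U_i$. Their distribution is unknown and need not have any moments.

A well-known way to estimate $f$ is to cut the cube into $V=T^q$ bins, keep the median of the $\kappa=n/V$ responses in each, and treat the medians as Gaussian data. Brown, Cai and Zhou (2008) developed this method for $q=1$, and Cai and Zhou (2009) supported it with an asymptotic equivalence theory. Levine (2017) carried it over to (1.1) with $V\asymp n^{3/4}$ and found that the dimension enters the conditions. For Hölder smoothness $\alpha$ and $q\ge2$, the global result of that paper requires $q/6<\alpha<3q/(4q-6)$, an empty range when $q\ge6$.

Is such a restriction caused by the way the medians are processed, or is the information already gone once they have been computed? To the best of our knowledge this has not been asked. Truong (1989) treated local medians at Lipschitz smoothness. Du et al. (2018) smoothed bin medians under contaminated Gaussian errors; for $\alpha>1$ they use about $\sqrt n$ intervals per edge, which is possible only for $q\le2$. These papers, like those above, analyze particular procedures and compare them with lower bounds for the complete sample. The question also arises when only medians by area are released. Bhowmik et al. (2016) and Iwasawa and Nakanishi (2026) study such data in parametric models.

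We answer the question by computing the minimax risk of the experiment that consists of the medians. Let $r_n=(\log n/n)^{\alpha/(2\alpha+q)}$ be the usual sup-norm rate. For design points uniform within bins and error densities Lipschitz at zero, the risk is of order
$$r_n+T^{-\alpha}\quad\text{if }\kappa=O(T^2),\qquad\qquad r_n+T^{-\alpha}+T^{-2}\quad\text{if }\kappa\ge C_0T^2\log n .$$
The term $T^{-2}$ does not fade gradually as the bins shrink. It is about $n^{-2/(q+2)}$ at the point where it disappears, which can be far larger than $r_n$.

The reason is as follows. The population median of a bin differs from the bin average of $a+f$ by a bias of order $T^{-2}$. This bias depends on the error law and on the local gradient, so a constant correction does not remove it. A sample median explores a range of width $\kappa^{-1/2}$, while $f$ varies by about $1/T$ across a bin. When the first width is the larger, the fluctuations of the medians carry enough information to cancel the bias. When it is much the smaller, we exhibit two models that the medians cannot distinguish.

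Section 2 gives the two identities behind these facts and defines the estimator. Section 3 states the rates, and Section 4 discusses extensions and limitations. The remaining proofs are in the Appendix.

## 2 General approach to estimation from the bin medians

### 2.1 Methodology for comparing bins

Let $T$ be a power of two and let $D_l$ be the $T^q$ congruent cubic bins. Each contains $\kappa$ design points, with $\kappa$ odd. We consider two designs.

* **(R)** The points are independent, and those of $D_l$ are uniform on $D_l$.
* **(G)** The points form a regular grid: they are the centers of the $\kappa$ congruent subcubes of each bin.

Only the medians $Q_l$ of the responses in the bins are observed. Let $\nu_l$ be the uniform distribution on $D_l$ under (R), and on its grid points under (G). For a function $P$, put $\bar P_l=\int P\,d\nu_l$.

We assume that $g=a+f$ lies in the Hölder ball $\Lambda^\alpha(M)$. This means that its partial derivatives of order at most $k=\lceil\alpha\rceil-1$ are bounded by $M$, and that those of order $k$ are $(\alpha-k)$-Hölder with constant $M$. Fix $0<\varepsilon_1<1$, $0<\varepsilon_2<1/2$ and $\gamma\in[0,1]$.

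**Assumption 2.1.** The distribution function $H$ of $\rho_i$ satisfies $H(0)=1/2$. On $[-\varepsilon_2,\varepsilon_2]$ it has a density $h$ with $\varepsilon_1\le h\le1/\varepsilon_1$ and $|h(x)-h(0)|\le|x|^\gamma/\varepsilon_1$.

Let $\mathcal H_0$ be the class of all such laws, and $\mathcal H_1$ the subclass of symmetric ones. For $\gamma=1$, $\mathcal H_0$ is the class $\mathcal H_{\varepsilon_1,\varepsilon_2}$ of Levine (2017). For $\gamma=0$ the density need not be continuous. We work with $\mathcal H_\sigma$, $\sigma\in\{0,1\}$, and put
$$\omega=1+\gamma+\sigma,\qquad K=1+\kappa/T^2 .$$
A *pair* is an element $(g,H)$ of $\Lambda^\alpha(M)\times\mathcal H_\sigma$.

Throughout, $\alpha\in[\underline\alpha,\bar\alpha]\subset(0,\infty)$, $T\ge n^{\tau_0}$ for a fixed $\tau_0>0$, and $n$ is large. Constants depend only on $q,M,\varepsilon_1,\varepsilon_2,\gamma,\underline\alpha,\bar\alpha,\tau_0$. The unnumbered constants $c,C$ may change between lines.

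Define
$$F_l(x)=\int H(x-g(u))\,\nu_l(du),\qquad G_l(x)=\mathbb P(Q_l\le x),\qquad B(p)=\mathbb P\{\mathrm{Bin}(\kappa,p)>\kappa/2\},$$
and let $\phi=B^{-1}$. Under (R) we have $F_l=\phi\circ G_l$. Given numbers $\theta_l$ and a union $S$ of bins, let $\nu_S$, $\Gamma_S(y)$ and $\Gamma^*_S(y)$ be the averages over $D_l\subset S$ of
$$\nu_l,\qquad F_l(\theta_l+y),\qquad \phi(G_l(\theta_l+y)),$$
respectively. A tilde marks the same objects for a second pair $(\tilde g,\tilde H)$, with the same $\theta_l$.

The first identity eliminates $H$. Two regions see the same error law blurred in two different ways, and blurring each by the other's blur gives the same result. This is the cross-relation of blind channel identification (Xu et al., 1995). What matters here is that it uses $F_l$ only on an interval comparable to the variation of $g$ within a bin.

**Proposition 2.1.** *Let $\Delta=\tilde g-g$, let $d=g-\theta_l$ on $D_l$, and suppose $2\|d\|_\infty+\|\Delta\|_\infty\le\varepsilon_2$. If*
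$$\Big|\int(\tilde\Gamma_S-\Gamma_S)(-d(u'))\,\nu_{S'}(du')\Big|\le\eta,\tag{2.1}$$
*and the same holds with $S$ and $S'$ exchanged, then $\inf_{S'}\Delta-\sup_S\Delta\le2\eta/\varepsilon_1$.*

*Proof.* Put $x=-d(u)-d(u')$. Then
$$\int\Gamma_S(-d(u'))\,\nu_{S'}(du')=\iint H(x)\,\nu_S(du)\nu_{S'}(du'),$$
which is symmetric in $S$ and $S'$. Subtracting the two versions of (2.1) therefore gives
$$\iint\{\tilde H(x-\Delta(u))-\tilde H(x-\Delta(u'))\}\,\nu_S(du)\nu_{S'}(du')\le2\eta .$$
If $\inf_{S'}\Delta-\sup_S\Delta$ is positive, the integrand is at least $\varepsilon_1$ times this number. ∎

The second identity shows that a shorter interval does not suffice. A small ripple in the error law can exactly imitate a rescaling of $f$.

Choose a mean-zero probability density of the form $w(y)=w_0+w_1y^{1+\sigma}$, with $w_0,w_1>0$, on a compact interval where it is strictly positive. Let $v$ be its quantile function and set $f_1(u)=v(u_1)$. Then $f_1$ is smooth and $\int f_1=0$. After rescaling $y$, we may assume that $f_1\in\Lambda^\alpha(M)$ for all $\alpha\le\bar\alpha$.

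Put $c_0=\frac18\min v'$ and $C_0=c_0^{-2}$. Choose a smooth $\chi$ supported in $(-c_0,c_0)$ as follows:

* if $\sigma=0$, $\chi$ is even, $\int\chi=1/w_1$ and $\chi(0)=w_0/w_1$;
* if $\sigma=1$, $\chi$ is odd and $\int t\chi(t)\,dt=-1/(2w_1)$.

In both cases, reading $w$ as a polynomial,
$$\int\chi(t)\,w(x-t/T)\,dt-\chi(0)=T^{-\sigma}x.\tag{2.2}$$

Let $0<A\le c_1T^{-1-\gamma}$ with $c_1$ small, and put $\lambda=AT^{-\sigma}$. We compare two models.

* Model 1 has $g=f_1$ and error density $h_1(x)=\mathbf 1\{|x-A\chi(0)|\le\frac12\}+AT\chi'(Tx)$.
* Model 0 has $g=f_0=f_1/(1+\lambda)$ and centered uniform errors with density $1+\lambda$.

On $[-\varepsilon_2,\varepsilon_2]$ the two error distribution functions are
$$H_1(x)=\tfrac12+x+A\{\chi(Tx)-\chi(0)\},\qquad H_0(x)=\tfrac12+(1+\lambda)x .$$
There, $|h_1(x)-h_1(0)|\le CAT\min(1,T|x|)\le Cc_1|x|^\gamma$. So both laws belong to $\mathcal H_\sigma$ when $c_1$ is small.

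**Proposition 2.2.** *Under (R), if $\kappa\ge C_0T^2\log n$, the laws of $(Q_l)$ in the two models are within $2/n$ in total variation.*

*Proof.* Put
$$\mu_l(x)=(1+\lambda)x-\int f_1\,d\nu_l,\qquad J_l=\{x:|\mu_l(x)|\le\sqrt{\log n/\kappa}\}.$$
Let $y_l$ be the value of $f_1$ at the center of $D_l$. For $x\in J_l$,
$$|x-y_l|\le c_0/T+C\lambda+CT^{-2}\le2c_0/T.$$
For such $x$ and $u\in D_l$, the difference $H_1(x-f_1(u))-H_0(x-f_0(u))$ equals
$$\zeta(x,u)=A\{\chi(T(x-f_1(u)))-\chi(0)\}-\lambda x.\tag{2.3}$$
If $U$ is uniform on $D_l$, then $f_1(U)$ has density $Tw$ on an interval containing $[y_l-4c_0/T,\,y_l+4c_0/T]$. Hence (2.2) gives
$$\int_{D_l}\zeta(x,u)\,du=0,\qquad x\in J_l.\tag{2.4}$$
Thus $F_l=\frac12+\mu_l$ on $J_l$ in both models, and the two laws of $Q_l$ agree there. By Hoeffding's inequality, each gives mass at most $2n^{-2}$ to the complement of $J_l$. Sum over the at most $n$ bins. ∎

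### 2.2 Estimation procedure for the binned model

We first treat $\alpha$ as known. Let $L$ be a large power of two, and let $b$ be the smallest integer power of two with
$$b\ge\max\{(\log n/n)^{1/(2\alpha+q)},\,L/T\}.$$
Partition the cube into *windows* $W$ of side $b$, and each window into *blocks* $S$ of side $b/L$. A block consists of $N=(bT/L)^q$ bins. With $r=b^\alpha$,
$$T^{-\alpha}\le r\asymp r_n+T^{-\alpha},\qquad \kappa Nr^2\ge c\log n.\tag{2.5}$$

All polynomials below have degree at most $\bar\alpha$, and $\|\cdot\|_W$ is the sup norm on $W$. By equivalence of norms on polynomials, we can fix $L$ so that the oscillation of any polynomial $P$ on a block of $W$ is at most $\frac12\|P\|_W$. Consequently,
$$\text{if every block of }W\text{ has a point where }|P|\le t,\text{ then }\|P\|_W\le2t.\tag{2.6}$$

Let $u_W$ be the center of $W$. Let $\mathcal P_W$ consist of the polynomials in $(u-u_W)/b$ with coefficients in $n^{-1}\mathbb Z\cap[-M,M]$. This set has at most $n^C$ elements. By Taylor's formula, each $g\in\Lambda^\alpha(M)$ satisfies $\|g-P_W\|_W\le Cr$ for some $P_W\in\mathcal P_W$.

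**Step 1: a pilot.** On each window, let $\hat g_0$ be a polynomial $\hat P_W\in\mathcal P_W$ that minimizes
$$\max_{S\subset W}\Big|\operatorname*{med}_{D_l\subset S}\,(Q_l-\bar P_l)\Big|.$$
Put $\theta_l=\int\hat g_0\,d\nu_l$. A pair $(\tilde g,\tilde H)$ is *admissible on $W$* if $\|\tilde g-\hat P_W\|_W\le2C_1T^{-1-\gamma}$, where $C_1$ is the constant of Proposition 5.2. It is *admissible* if this holds on every window.

**Step 2: estimating $\Gamma_S^*$.** Let $C_2=2C_1+qM$ and $\mathcal Y=n^{-1}\mathbb Z\cap[-C_2/T,C_2/T]$. For a block $S\subset W$ and $y\in\mathcal Y$, consider the vectors $(\tilde G_l(\theta_l+y))_{D_l\subset S}$ generated by pairs admissible on $W$. Let $\mathcal N$ be the finite net of this set constructed in the proof of Proposition 5.3.

Put $Z_l=\mathbf 1\{Q_l\le\theta_l+y\}$, let $\hat p$ be the least squares fit to $Z$ in $\mathcal N$, and define
$$\hat\Gamma_S(y)=\frac1N\sum_{D_l\subset S}\{\phi(\hat p_l)+\phi'(\hat p_l)(Z_l-\hat p_l)\}.$$
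This is the usual one-step correction of a plug-in estimator; see Bickel et al. (1993).

**Step 3: fitting.** Let $C_3$ be the constant of Proposition 5.3. Choose an admissible pair such that
$$|\tilde\Gamma_S^*(y)-\hat\Gamma_S(y)|\le e^{C_3K}r\quad\text{for all blocks }S\text{ and all }y\in\mathcal Y.\tag{2.7}$$
This choice depends on the data through finitely many finite-valued statistics, so it is measurable.

Put $r_n^*=r_n$ under (R) and $r_n^*=r_n+T^{-3-\gamma}$ under (G). For a large constant $C_*\ge1$, define
$$\psi_n(\alpha)=r_n+T^{-\alpha}+\min\{T^{-\omega},\,e^{C_*K}r_n^*\}.$$
Steps 2 and 3 are used only when
$$r<T^{-\omega}\quad\text{and}\quad e^{C_*K}r_n^*<T^{-\omega},\tag{2.8}$$
and then $\hat f_\alpha=\tilde g-\int\tilde g$. If (2.8) fails, or if these steps cannot be carried out, we set $\hat f_\alpha=\hat g_0-\int\hat g_0$.

**Step 4: adaptation.** We use the method of Lepski (1991). Compute $\hat f_\alpha$, with $qM$ in place of $M$, for $\alpha$ on the grid in $[\underline\alpha,\bar\alpha]$ that starts at $\underline\alpha$ and has spacing $1/\log n$. Let $\hat\alpha$ be the largest grid point such that
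$$\|\hat f_{\hat\alpha}-\hat f_{\alpha'}\|_\infty\le2C_4\psi_n(\alpha')\quad\text{for all grid points }\alpha'\le\hat\alpha,$$
with $C_4$ as in (5.6). The final estimator is $\hat f_n=\hat f_{\hat\alpha}$.

## 3 Optimality and adaptivity of the procedure

The minimax risk of the medians is
$$\mathcal R_n=\inf_{\hat f}\ \sup_{g\in\Lambda^\alpha(M),\,H\in\mathcal H_\sigma}\big(\mathbb E\|\hat f-f\|_\infty^2\big)^{1/2},$$
where the infimum is over all functions of $(Q_l)$.

**Theorem 3.1.** *Consider design (R).*

*(i) For every $\alpha\in[\underline\alpha,\bar\alpha]$, the maximal risk of $\hat f_n$ is at most $C\psi_n(\alpha)$.*

*(ii) For all bin sizes, $\mathcal R_n\ge c(r_n+T^{-\alpha})$.*

*(iii) If $\kappa\ge C_0T^2\log n$, then $\mathcal R_n\ge cT^{-\omega}$.*

*In particular, for every $q\ge1$,*
$$\mathcal R_n\asymp\begin{cases}r_n+T^{-\alpha},&\kappa=O(T^2),\\ r_n+T^{-\alpha}+T^{-\omega},&\kappa\ge C_0T^2\log n.\end{cases}\tag{3.1}$$

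On the grid, the observations in a bin are not identically distributed, and this produces additional terms.

**Theorem 3.2.** *Under design (G), statements (i) and (ii) hold, now with $r_n^*=r_n+T^{-3-\gamma}$. If $\kappa\ge C_0T^2\log n$, then*
$$\mathcal R_n\ge c\min\{T^{-\omega},\,T^{1-\sigma-q/2}\}.$$
*In particular, (3.1) holds on the grid whenever $q\le4+2\gamma$.*

All the lower bounds remain valid if $a=0$ and $\beta=0$ are known.

**Remark 3.3.** Under (R), let $T\asymp n^\tau$. Up to logarithms, $\mathcal R_n=n^{-s(\tau)}$, where
$$s(\tau)=\begin{cases}\min\{\frac{\alpha}{2\alpha+q},\,\alpha\tau,\,\omega\tau\},&\tau<\frac1{q+2},\\[2pt] \min\{\frac{\alpha}{2\alpha+q},\,\alpha\tau\},&\tau\ge\frac1{q+2}.\end{cases}$$
This function jumps at $1/(q+2)$ exactly when $\omega/(q+2)<\alpha/(2\alpha+q)$. For $q=10$, $\omega=2$ and large $\alpha$, the jump is from $1/6$ to almost $1/2$. For $\gamma=\sigma=0$ there is a jump for every $\alpha>1$, even when $q=1$. By (i), the first line of (3.1) holds up to a factor $n^{o(1)}$ as long as $\kappa=o(T^2\log n)$. The logarithm in (iii) is therefore necessary.

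**Corollary 3.4.** *Let $\gamma=1$ and $V\asymp n^{3/4}$.*

*(a) If $q\le6$, then in both designs $\mathcal R_n\asymp r_n$ if and only if $\alpha\ge q/6$.*

*(b) If $q\ge7$, then in both designs $\mathcal R_n\ge cn^{-3/8}$. The medians thus lose a power of $n$ for every $\alpha>3q/2$.*

*(c) Under (R), with $\sigma=0$ and $q\ge7$, we have $\mathcal R_n\asymp r_n$ if and only if $q/6\le\alpha\le3q/(2q-6)$. For $q\ge13$ there is no such $\alpha$.*

*Proof.* The ratio $\kappa/T^2\asymp n^{1/4-3/(2q)}$ is bounded for $q\le6$ and grows polynomially for $q\ge7$. Substitute $T\asymp n^{3/(4q)}$ in the two theorems. ∎

**Remark 3.5.** Smoother errors do not remove the obstruction. In the construction of Section 2.1, take $\sigma=1$ and $A=c_1\min(T^{-4},T^{1-q/2})$. Both error densities are then symmetric and compactly supported, with uniformly bounded third derivatives near zero.

For $V\asymp n^{3/4}$ and $q\ge8$ we have $\lambda\ge cn^{-15/32}$. The proof of Theorem 3.2 then shows that, on the grid, an increment $f(u)-f(u')$ with $u_1\ne u_1'$ cannot be estimated from the medians faster than $n^{-15/32}$. The estimator of Levine (2017) is a function of the bin medians up to an additive constant. Hence the local rate stated in Theorem 3.2 of that paper cannot hold for all $\alpha>q/6$ in these dimensions.

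## 4 Discussion and future research

Releasing quartiles or deciles along with the median does not prevent saturation under (R). Suppose the levels are $\frac12+z_k$, where we may take the finite set $\{z_k\}$ to be symmetric and to contain $0$. Let $\vartheta$ be smooth, odd, supported in $(-\frac12,\frac12)$ and equal to $z_k$ near each $z_k$. In $H_1$, replace $A\chi(Tx)$ by
$$A\sum_k\chi(T(x-z_k))+\lambda\vartheta(x).$$
By (2.2), $F_l=\frac12+\mu_l$ in both models wherever $|\mu_l-z_k|\le\sqrt{\log n/\kappa}$ for some $k$. The joint density of the sample quantiles depends only on $F_l$ and $F_l'$ at their values. So the proof of Proposition 2.2 applies, and the lower bound $cT^{-\omega}$ persists.

Several questions remain open. On the grid with $q>4+2\gamma$ our bounds do not always match, and we do not know whether the two designs have the same rate. We have not determined the rate inside the transition range $\kappa\asymp T^2\log n$. Our procedure uses the constants of the model and searches over large nets. It shows what the medians contain, but a fast version, and one for spatially inhomogeneous Besov classes, would be useful.

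## 5 Appendix

Since $K\ge1$, a factor $e^{CK}$ absorbs constants and powers of $K$. We have
$$B'(\tfrac12+z)=B'(\tfrac12)(1-4z^2)^{(\kappa-1)/2},\qquad B'(\tfrac12)\asymp\sqrt\kappa .$$
For $|z|\le C/T$ this gives $B'\ge e^{-CK}\sqrt\kappa$ and $|B''|\le C\sqrt{\kappa K}\,B'$. Therefore
$$|\phi'|+|\phi''|\le e^{CK}\kappa^{-1/2}\quad\text{on }B([\tfrac12-C/T,\tfrac12+C/T]).\tag{5.1}$$

Let $\Psi(z)$ be the probability that a majority of $\kappa$ independent Bernoulli variables with means $p_i=\frac12+z_i$ equal one. Under (G), $G_l(x)=\Psi(z)$, where $z_i=H(x-g(U_i))-\frac12$ and $U_i$ runs over the points of $D_l$. The function $\Psi$ is symmetric, multilinear and increasing, and $\Psi-\frac12$ is odd. Subscripts denote its partial derivatives, which vanish when an index is repeated. We write $\bar z$ for the mean of $z$.

**Lemma 5.1.** *Let $\|z\|_\infty\le1/4$, $\delta=\max_i|z_i-\bar z|$ and $s=\kappa^{-1/2}+|\bar z|$.*

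*(a) $\Psi_i\le C\kappa^{-1/2}$, $\ |\Psi_{ij}|\le C\kappa^{-1}\min(1,\sqrt\kappa\|z\|_\infty)$ and $|\Psi_{ijk}|\le C\kappa^{-3/2}$.*

*(b) $|\Psi_{ij}|\le Cs\Psi_i$ and $|\Psi_{ijk}|\le Cs^2\Psi_i$.*

*(c) If $\sum_j\zeta_j=0$, then*
$$\Big|\sum_j\zeta_j\Psi_j\Big|\le2\delta\|\zeta\|_\infty\sum_j|\Psi_{1j}|,\qquad \Big|\sum_j\zeta_j\Psi_{ij}\Big|\le\|\zeta\|_\infty\Big(\max_j|\Psi_{ij}|+2\kappa\delta\max_{j,k}|\Psi_{ijk}|\Big).$$

*(d) $|\Psi(z)-B(\frac12+\bar z)|\le C\delta^2\min(1,\sqrt\kappa\|z\|_\infty)$ and $|\Psi_i(z)-\Psi_i(\bar z\mathbf 1)|\le C\kappa^{-1/2}\|z\|_\infty^2$.*

*Proof.* The case $\kappa=1$ is trivial, so let $\kappa=2m+1\ge3$. For a nonempty set $I$ of indices, the derivative $\Psi_I$ is the coefficient of $t^m$ in
$$(t-1)^{|I|-1}\prod_{j\notin I}(1-p_j+p_jt).$$
We use the bound $|1-p+pe^{\mathrm i\theta}|\le e^{-c\theta^2}$, valid for $p\in[0.1,0.9]$ and $|\theta|\le\pi$.

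(a) Cauchy's formula on the unit circle gives $|\Psi_I|\le C\kappa^{-|I|/2}$ for $|I|\le3$. By oddness $\Psi_{ij}(0)=0$, so also $|\Psi_{ij}(z)|\le C\kappa\|z\|_\infty\kappa^{-3/2}$.

(b) Choose $t_0$ so that the numbers $p_j'=t_0p_j/(1-p_j+t_0p_j)$, $j\ne i$, sum to $m$. Then $t_0\in[1/3,3]$, $p'_j\in[0.1,0.9]$ and $|t_0-1|\le Cs$. Put
$$\Pi=t_0^{-m}\prod_{j\ne i}(1-p_j+t_0p_j).$$
The ratio $\Psi_i/\Pi$ is the probability that a sum of independent Bernoulli$(p_j')$ variables equals its mean $m$. When the mean of such a sum is an integer, it is a mode (Darroch, 1964). Chebyshev's inequality therefore gives $\Psi_i\ge c\Pi\kappa^{-1/2}$. For $i\in I$ and $|I|\le3$, Cauchy's formula on $|t|=t_0$ gives
$$|\Psi_I|\le C\Pi\int_{-\pi}^{\pi}(|t_0-1|+|\theta|)^{|I|-1}e^{-c\kappa\theta^2}d\theta\le C\Pi\kappa^{-1/2}s^{|I|-1}.$$

(c) Symmetry and multilinearity give $\Psi_j-\Psi_1=(z_1-z_j)\Psi_{1j}$, which yields the first bound. Applying the same identity to $\Psi_i$, we get for any $k\ne i$
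$$\sum_j\zeta_j\Psi_{ij}=-\zeta_i\Psi_{ik}+\sum_{j\ne i}\zeta_j(z_k-z_j)\Psi_{ijk}.$$
This yields the second.

(d) Integrate (c), with $\zeta=z-\bar z\mathbf 1$, along the segment from $\bar z\mathbf 1$ to $z$. Then use (a) and $\Psi(\bar z\mathbf 1)=B(\frac12+\bar z)$. ∎

For $\alpha>1$, let $\ell_l$ be the linear term of the Taylor expansion of $g$ at the center of $D_l$. Its law under $\nu_l$ is symmetric, and on $D_l$
$$|\ell_l|\le C/T,\qquad g-\bar g_l=\ell_l+O(T^{-(\alpha\wedge2)}).\tag{5.2}$$

**Proposition 5.2.** *In both designs, $\|\hat g_0-g\|_\infty\le C_1(r+T^{-\omega})$ with probability at least $1-n^{-3}$.*

*Proof.* Write $H(x)=\frac12+h(0)x+E(x)$. Near zero, $|E(x)-E(x')|\le C|x-x'|\max(|x|,|x'|)^\gamma$. Hence
$$F_l(\bar g_l)-\tfrac12=\int E(\bar g_l-g)\,d\nu_l=O(T^{-(\alpha\wedge1)(1+\gamma)}).$$
If $\sigma=1$ and $\alpha>1$, then $E$ is odd and $\int E(-\ell_l)\,d\nu_l=0$. In that case (5.2) improves the bound to $O(T^{-\gamma-(\alpha\wedge2)})$. In all cases it is $O(r+T^{-\omega})$.

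Let $t=C'(r+T^{-\omega})$ with $C'$ large; the constants $c$ below do not depend on $C'$. Then $\bar z=F_l(\bar g_l+t)-\frac12\ge\varepsilon_1t/2$, and
$$B(\tfrac12+\bar z)\ge\tfrac12+c\min(1,\sqrt\kappa\,\bar z).$$
Under (R) the left side is $G_l(\bar g_l+t)$. Under (G), Lemma 5.1(d) bounds the difference between the two by $C\delta^2\min\{1,\sqrt\kappa(\bar z+\delta)\}$, where $\delta\le CT^{-(\alpha\wedge1)}$. Since $\delta\to0$ and $\delta^3\le Ct/C'$, this is at most half of $c\min(1,\sqrt\kappa\bar z)$.

Together with Hoeffding's inequality, this gives in both designs
$$\mathbb P(Q_l>\bar g_l+t)\le p:=\min\{\tfrac12-c\min(1,\sqrt\kappa t),\ e^{-c\kappa t^2}\}.$$
It follows that $4p(1-p)\le e^{-c\kappa t^2}$, with a smaller $c$. By Chernoff's bound, the probability that at least half the bins of a block have $Q_l>\bar g_l+t$ is at most
$$\{4p(1-p)\}^{N/2}\le e^{-c\kappa Nt^2}.$$
The lower tail is handled in the same way. By (2.5), for large $C'$ none of these events occurs in any block, with probability at least $1-n^{-3}$.

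In that case, for every polynomial $P$ and every block $S$,
$$\min_S(g-P)-t\le\operatorname*{med}_{D_l\subset S}(Q_l-\bar P_l)\le\max_S(g-P)+t .$$
The criterion of Step 1 is thus at most $Ct$ at $P_W$, and hence also at $\hat P_W$. By continuity, every block has a point where $|g-\hat P_W|\le Ct$. Now apply (2.6) to $P_W-\hat P_W$. ∎

In the next two propositions we assume $r<T^{-\omega}$. By (2.5), this forces $\alpha>\omega\ge1+\gamma$. It also makes the true pair admissible on the event of Proposition 5.2.

**Proposition 5.3.** *In both designs, with probability at least $1-2n^{-3}$, the event of Proposition 5.2 holds and*
$$|\hat\Gamma_S(y)-\Gamma_S^*(y)|\le e^{C_3K}r\quad\text{for all blocks }S\text{ and all }y\in\mathcal Y .$$

*Proof.* Fix a block $S\subset W$, a point $y\in\mathcal Y$, and a possible value $P\in\mathcal P_W$ of the pilot. There are at most $n^C$ such triples.

*The net.* For a pair admissible on $W$, every argument $\bar P_l+y-\tilde g(u)$ with $u\in D_l$ is $O(1/T)$. By monotonicity, the numbers $\tilde G_l(\bar P_l+y)$ lie in an interval of the form appearing in (5.1).

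Classify these pairs according to two features:

* an element of $\mathcal P_W$ within $Cr$ of $\tilde g$;
* an element of an $(N^{-1/3}/T)$-net for $\tilde H$ in the sup norm on $[-C/T,C/T]$.

The functions $\tilde H$ are uniformly Lipschitz there and equal $\frac12$ at zero, so the latter net needs at most $\exp(CN^{1/3})$ elements. Form $\mathcal N$ from one pair in each nonempty class. Then $\log|\mathcal N|\le C(N^{1/3}+\log n)$. Both $B'$ and $\sum_i\Psi_i$ are $O(\sqrt\kappa)$, so $\mathcal N$ approximates each of the vectors coordinatewise to within
$$\eta=C(\sqrt\kappa\,r+\sqrt K\,N^{-1/3}).$$

*Least squares.* Suppose that the true pair is admissible on $W$ for this $P$, and let $p=\mathbb EZ$. Use the inner product $\langle x,x'\rangle=N^{-1}\sum x_lx_l'$ and its norm. Put $\mathcal E=C(N^{-2/3}+N^{-1}\log n)$ with $C$ large.

By Hoeffding's inequality and a union bound, with probability at least $1-n^{-3}$ the following hold for all such triples:
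$$|\langle\phi'(p),Z-p\rangle|\le C\|\phi'(p)\|\sqrt{\log n/N},\qquad|\langle x,Z-p\rangle|\le\|x\|\sqrt{\mathcal E}.\tag{5.3}$$
Here $x$ ranges over the vectors $p'-p$ and $\phi'(p')-\phi'(p)$ with $p'\in\mathcal N$. Comparing $\hat p$ with a point of $\mathcal N$ within $\eta$ of $p$ gives
$$\|\hat p-p\|^2\le\eta^2+2\sqrt{\mathcal E}\,(\|\hat p-p\|+\eta).$$
Hence $\|\hat p-p\|^2\le C(\eta^2+\mathcal E)$.

*The correction.* The error $\hat\Gamma_S(y)-\Gamma_S^*(y)$ equals
$$\langle\phi'(p),Z-p\rangle+\langle\phi'(\hat p)-\phi'(p),Z-p\rangle+\frac1N\sum_l\{\phi(\hat p_l)+\phi'(\hat p_l)(p_l-\hat p_l)-\phi(p_l)\}.$$
By (5.1) and (5.3), its absolute value is at most
$$e^{CK}\kappa^{-1/2}\Big\{\sqrt{\frac{\log n}N}+N^{-2/3}+\frac{\log n}{N}+\kappa r^2\Big\}.$$
By (2.5), the first two terms in braces are $O(\sqrt\kappa\, r)$ and the third is $O(\kappa r^2)$. Finally, $\sqrt\kappa\, r\le\sqrt\kappa/T\le\sqrt K$. The whole expression is therefore at most $e^{CK}r$. On the event of Proposition 5.2 we may take $P=\hat P_W$. ∎

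**Proposition 5.4.** *Under (G), suppose that the true pair is admissible, and let $d=g-\theta_l$ on $D_l$. For every admissible pair and all blocks $S,S'$,*
$$\Big|\int(\tilde\Gamma^*_S-\tilde\Gamma_S)(-d(u'))\,\nu_{S'}(du')\Big|\le e^{CK}T^{-3-\gamma}.$$

*Proof.* The function $\Omega(z)=\phi(\Psi(z))-\frac12-\bar z$ is odd and symmetric. Since $\Psi_i(\bar z\mathbf 1)=B'(\frac12+\bar z)/\kappa$,
$$\partial_i\Omega(z)=\phi'(\Psi(z))\,\Psi_i(z)-\phi'(\Psi(\bar z\mathbf 1))\,\Psi_i(\bar z\mathbf 1).$$
For $\|z\|_\infty\le C/T$, (5.1) and Lemma 5.1(a),(d) give $|\partial_i\Omega|\le e^{CK}\kappa^{-1}T^{-2}$. On that cube, therefore,
$$|\Omega(z)-\Omega(z')|\le e^{CK}T^{-2}\|z-z'\|_\infty.\tag{5.4}$$

Take $D_l\subset S$ and $u'\in D_{l'}\subset S'$. The contribution of $D_l$ to the integrand is $N^{-1}\Omega(z)$, where
$$z_i=\tilde H\big(-d(U_i)-d(u')-\Delta(U_i)\big)-\tfrac12,\qquad\Delta=\tilde g-g .$$
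Admissibility and (5.2) give $\Delta=O(T^{-1-\gamma})$, and $d=\ell_l+O(T^{-1-\gamma})$ on each $D_l$. By Assumption 2.1,
$$z_i=z_i^\circ(u')+O(T^{-1-\gamma}),\qquad z_i^\circ(u')=-\tilde h(0)\{\ell_l(U_i)+\ell_{l'}(u')\}.$$
Reflecting $u'$ through the center of $D_{l'}$ turns $z^\circ(u')$ into a permutation of $-z^\circ(u')$. So $\int\Omega(z^\circ(u'))\,\nu_{l'}(du')=0$, and (5.4) completes the proof. ∎

**Proof of the upper bounds in Theorems 3.1 and 3.2.** If (2.8) fails, Proposition 5.2 gives $\|\hat f_\alpha-f\|_\infty\le C\psi_n(\alpha)$ with probability at least $1-n^{-3}$.

Suppose that (2.8) holds. Then $e^Kr_n<1$, so $K\le\log n$ and $T^{q+2}\ge n/\log n$. Since $\alpha>1$, it follows that $T^{-\alpha}\le r_n$ and $r\asymp r_n$.

Work on the event of Proposition 5.3. The true pair satisfies (2.7), so Step 3 returns a pair, and $|\tilde\Gamma_S^*-\Gamma_S^*|\le2e^{C_3K}r$ on $\mathcal Y$. By (5.1), both functions are Lipschitz on $[-C_2/T,C_2/T]$ with constant $e^{CK}$. Hence
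$$\sup_{|y|\le C_2/T}|\tilde\Gamma_S^*(y)-\Gamma_S^*(y)|\le e^{CK}r_n.\tag{5.5}$$
Moreover, $\|d\|_\infty\le C_2/T$. Under (R) the stars in (5.5) can be dropped. Under (G) we apply Proposition 5.4 to both pairs. In either case, (2.1) holds for all blocks $S,S'$ with $\eta=e^{CK}r_n^*$.

Let $c^*=\max_{S'}\min_{S'}\Delta$. By Proposition 2.1, every block $S$ satisfies
$$\min_S\Delta\le c^*\le\max_S\Delta+2\eta/\varepsilon_1 .$$
So every block has a point where $|\Delta-c^*|\le2\eta/\varepsilon_1$. On each window, $\Delta$ is within $Cr$ of a polynomial, and (2.6) gives $\|\Delta-c^*\|_\infty\le e^{CK}r_n^*$. Centering removes $c^*$. The constant in this exponent does not depend on $C_*$, so we may take $C_*$ larger than it. In all cases we obtain
$$\mathbb P\{\|\hat f_\alpha-f\|_\infty>C_4\psi_n(\alpha)\}\le2n^{-3}.\tag{5.6}$$

For Step 4, note that $\Lambda^\alpha(M)\subset\Lambda^{\alpha'}(qM)$ when $\alpha'\le\alpha$. Let $\alpha_0$ be the largest grid point not exceeding $\alpha$. The function $\psi_n$ is nonincreasing, and $\psi_n(\alpha_0)\le C\psi_n(\alpha)$.

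Outside an event of probability $O(n^{-3}\log n)$, we have $\|\hat f_{\alpha'}-f\|_\infty\le C_4\psi_n(\alpha')$ at all grid points $\alpha'\le\alpha_0$. Then $\hat\alpha\ge\alpha_0$, and so $\|\hat f_n-f\|_\infty\le3C_4\psi_n(\alpha_0)$. All the estimators are bounded by a constant, so the exceptional event is negligible. ∎

**Proof of statement (ii) in both designs.** The functions $\pm cT^{-\alpha}\sin(2\pi Tu_1)$ lie in $\Lambda^\alpha(M)$ and integrate to zero. Reflection through the center of a bin exchanges them and preserves $\nu_l$. They therefore generate the same law of $(Q_l)$, and $\mathcal R_n\ge cT^{-\alpha}$.

The bound $cr_n$ is the classical one (Stone, 1982), and it holds even for the complete sample. Take the error density
$$h(x)=\exp\{-2(|x|-\varepsilon_2)_+/(1-2\varepsilon_2)\}.$$
This law belongs to $\mathcal H_1$, and its Kullback–Leibler divergence from a shift by $t$ is $O(t^2)$. Let $b_n=r_n^{1/\alpha}$. Consider of order $b_n^{-q}$ disjointly supported smooth bumps with integral zero, width $b_n$ and height $c'r_n$. Each has divergence at most $Cc'^2nb_n^qr_n^2=Cc'^2\log n$ from $f=0$. Fano's lemma applies for small $c'$. ∎

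**Proof of Theorem 3.1(iii).** Take $A=c_1T^{-1-\gamma}$ in Proposition 2.2. Then $\|f_1-f_0\|_\infty\ge c\lambda\ge cT^{-\omega}$, and Le Cam's two-point inequality gives the claim. ∎

**Proof of the remaining claims of Theorem 3.2.** We use the two models of Section 2.1, with $\mu_l$ and $J_l$ defined from the grid measure $\nu_l$. The bound $|x-y_l|\le2c_0/T$ on $J_l$ and the identities (2.3) and (2.4) remain valid.

For $x\in J_l$ and the grid points $U_i\in D_l$, put
$$z_i^t=(1+\lambda)x-f_1(U_i)+t\zeta_i,\qquad\zeta_i=\zeta(x,U_i),\qquad 0\le t\le1.$$
Then $G_l(x)$ equals $\Psi(z^0)$ in Model 0 and $\Psi(z^1)$ in Model 1. With a prime denoting $\partial/\partial x$,
$$\|z^t\|_\infty\le C/T,\qquad\|\zeta\|_\infty\le CA,\qquad\|\zeta'\|_\infty\le CAT.$$

By (2.4), the mean $\bar\zeta$ is the error of the midpoint rule with $\kappa^{1/q}$ nodes for the function $u_1\mapsto A\chi(T(x-v(u_1)))$. Rescale the edge of the bin to $[0,1]$. This function then vanishes near both endpoints, and its derivatives of each order are $O(A)$. The Euler–Maclaurin formula gives $\bar\zeta=O(A\kappa^{-k})$ for every fixed $k$, and likewise $\bar\zeta'=O(AT\kappa^{-k})$. Since $\kappa\ge T^2\ge n^{2\tau_0}$,
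$$|\bar\zeta|+|\bar\zeta'|\le An^{-2}.$$

Let $s=\kappa^{-1/2}+|\mu_l(x)|$, so that $\kappa s/T\ge1$. Apply Lemma 5.1(b),(c) to the centered versions of $\zeta$ and $\zeta'$, and use the last display for their means. This gives
$$\Big|\frac d{dt}\log\Psi_i(z^t)\Big|\le CA\Big(s+\frac{\kappa s^2}T\Big)\le\frac{CA\kappa s^2}{T},\qquad\Big|\sum_i\zeta_i'\Psi_i(z^1)\Big|\le CAs\sum_i\Psi_i(z^1).$$
The densities of $Q_l$ on $J_l$ in the two models are
$$\pi_0=(1+\lambda)\sum_i\Psi_i(z^0),\qquad\pi_1=\sum_i(1+\lambda+\zeta_i')\Psi_i(z^1).$$
Since $A\kappa s^2/T\le CT^{-2}\log n\to0$, we conclude that
$$\Big|\frac{\pi_1(x)}{\pi_0(x)}-1\Big|\le\frac{CA}T\{1+\kappa\mu_l(x)^2\},\qquad x\in J_l .$$

In Model 0, Hoeffding's inequality gives $\mathbb P(\sqrt\kappa|\mu_l(Q_l)|>t)\le2e^{-2t^2}$ for $0\le t\le\sqrt{\log n}$. It also shows that both models give mass $O(n^{-2})$ to the complement of $J_l$. The squared Hellinger distance between the two laws of $Q_l$ is thus at most $C(A/T)^2+Cn^{-2}$. For the whole vector $(Q_l)$ it is at most
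$$CA^2T^{q-2}+C/n.$$
This is small when $A=c_1\min(T^{-1-\gamma},T^{1-q/2})$ and $c_1$ is small. Le Cam's inequality then gives $\mathcal R_n\ge c\lambda=cAT^{-\sigma}$, which is the stated bound.

Finally, let $q\le4+2\gamma$. Then $T^{1-q/2}\ge T^{-1-\gamma}$, so the lower bound is $cT^{-\omega}$. If instead $\kappa=O(T^2)$, then
$$T^{-3-\gamma}=O(n^{-(3+\gamma)/(q+2)})=O(n^{-1/2}),$$
so $r_n^*\asymp r_n$. This proves (3.1) on the grid. ∎
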